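# The optimal limit law of the integrated square error under martingale difference errors with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on an equispaced design, with the regression function in a periodic Sobolev ball of known radius and known smoothness $\beta>1/2$. The errors are martingale differences whose conditional variances do not exceed a known constant. No higher moment and no mixing condition is assumed. We construct an estimator whose integrated square error, centred at Pinsker's bound and explicitly scaled, is asymptotically stochastically no larger than a standard normal variable, uniformly over these functions and error laws. In the minimax sense no estimator improves on this law at any level, even for independent Gaussian errors. For every linear estimator the corresponding worst-case probability tends to zero at every level. This failure persists under a bounded conditional moment of order $p<2+2/(4\beta+1)$, and that threshold is exact.

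*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 60F05, 60G42, 62C20.

*Keywords.* Regression function; integrated square error; martingale differences; finite variance; minimax quantile; Pinsker's bound.

## 1. Introduction

Suppose that we observe
$$Y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $f$ is unknown and the law of the errors may change with $n$. The integrated square error of an estimator $\hat f$ is
$$I_n=I_n(\hat f)=\int_0^1(\hat f(x)-f(x))^2\,dx .$$
Much of its limit theory concerns linear estimators
$$\hat f(x)=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}\in L^2[0,1]\ \text{nonrandom}. \tag{1.2}$$

Hall [8] proved central limit theorems for $I_n$ for kernel estimators. Ioannides [9] treated general weights and independent errors with four moments. Miao, Ye and Zhang [13] took up martingale difference errors with nonrandom conditional variances and a bounded conditional moment of order $p>2$. These works describe the error of a given estimator. They do not say which limit law is the best possible, or how much heavy tails and dependence must cost.

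Sharp optimality results concern the mean of $I_n$ or its leading term. Pinsker [16] found the asymptotic minimax risk over ellipsoids, and Nussbaum [15] and Golubev and Nussbaum [7] obtained it for regression with Gaussian and non-Gaussian errors. Tsybakov [18] extended the first-order result to general loss functions. Belitser and Levit [3] and Allard [1] studied further terms of the expected risk. Ma, Verchand and Samworth [12] determined minimax quantiles up to constant factors in several models, and Li and Neykov [11] obtained minimax rates for regression with heavy-tailed noise. For a single mean, Catoni [4] and Lee and Valiant [10] showed that nonlinear estimators recover the leading Gaussian deviation constant from a finite variance alone.

We prove a result of this last kind for a regression function, at the scale of Hall's central limit theorem. For a periodic Sobolev ball, we find the best limit law of $I_n$ under Gaussian errors. We then show that one estimator attains it for all martingale difference errors with the same bound on the conditional variance. To our knowledge, this is new even for independent errors.

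The difficulty is the following. If the observations are clipped at a high level, the sum of squared errors still fluctuates enough to change the limit law. If they are clipped at a low level, the bias is too large. We clip high and add a small correction that is cubic in the residuals. By an exact martingale identity, this correction lowers the loss by a multiple of the sum of fourth powers of the clipped errors, and that gain pays for the unwanted fluctuation.

Section 2 contains the estimator and the results, and Section 3 the proofs. We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $E_{i-1}$ for expectation given $\varepsilon_1,\dots,\varepsilon_{i-1}$. Positive constants $C,c$ may change from line to line.

## 2. Main results

Fix $\beta>1/2$, $Q>0$ and $\sigma>0$. We use two assumptions.

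**(A)** The law $P$ of the errors belongs to the class $\mathcal E$ defined by
$$E_{i-1}\varepsilon_i=0,\qquad E_{i-1}\varepsilon_i^2\le\sigma^2\quad\text{a.s.},\qquad 1\le i\le n .$$

**(B)** The function $f$ belongs to the class $\mathcal S$ of real, continuous, $1$-periodic functions whose Fourier coefficients $\theta_j=\int_0^1f(x)e^{-2\pi\mathrm ijx}dx$ satisfy
$$|\theta_0|^2+\sum_{j\ne0}|2\pi j|^{2\beta}|\theta_j|^2\le Q .$$

Put $\lambda(u)=(1-|u|^\beta)_+$ and $\mu_k=\int_0^1\lambda(u)^kdu$. Then
$$\mu_1=\frac{\beta}{\beta+1},\qquad \mu_1-\mu_2=\frac{\beta}{(\beta+1)(2\beta+1)},\qquad V:=2\mu_3-\mu_4=\frac{12\beta^3}{(\beta+1)(3\beta+1)(4\beta+1)} .$$
Define $N>0$, $r_n$ and $s_n$ by
$$2(\mu_1-\mu_2)\sigma^2N=\frac{nQ}{(2\pi N)^{2\beta}},\qquad r_n=\frac{2\sigma^2\mu_1N}{n},\qquad s_n=\frac{2\sigma^2\sqrt{VN}}{n}. \tag{2.1}$$
Thus $N\asymp n^{1/(2\beta+1)}$, and $r_n$ is Pinsker's bound. The scale $s_n$ has Hall's order $1/(n\sqrt h)$ with $h=1/N$.

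We now define the estimator for large $n$ and $\sigma=1$. For general $\sigma$, apply it to $Y/\sigma$ with radius $Q/\sigma^2$ and multiply the result by $\sigma$. Let $\lambda_j=\lambda(j/N)$, and let $\Lambda$ be the circulant matrix
$$\Lambda_{il}=\frac1n\sum_{|j|<N}\lambda_j\cos\frac{2\pi j(i-l)}n .$$
For $z\in\mathbb R^n$, let $Jz$ be the trigonometric polynomial with coefficients $n^{-1}\sum_lz_le^{-2\pi\mathrm ijl/n}$, $|j|<n/2$. Pinsker's estimator is $J\Lambda Y$. Set
$$L=\log n,\qquad \ell=\lfloor n/(12N)\rfloor,\qquad q=\lfloor n/\ell\rfloor-1,\qquad T=\sqrt\ell\,L^3,\qquad t=L/\sqrt N .$$
Let $B_k=\{(k-1)\ell+1,\dots,k\ell\}$. For $1\le k\le q$, let $u_k=\ell^{-1/2}\mathbf 1_{B_{k+1}}$ be the normalized indicator of the *next* block, and put $\gamma_i=(\Lambda u_k)_i$ for $i\in B_k$.

1. *Clipping.* With $\psi_a(y)=\max(-a,\min(y,a))$, put $X_i=\psi_T(Y_i)$ and $X_i^0=\psi_{\sqrt\ell}(Y_i)$. The residual vector is $\rho=X-\Lambda X$.

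2. *Two corrections.* Put
$$G=\|\Lambda\rho\|^2-\operatorname{tr}(\Lambda^2-\Lambda^3),\qquad w_1=\operatorname{sign}(G)\,\Lambda^2\rho,$$
$$\alpha_k=-\langle u_k,\rho\rangle,\qquad v_k=\sum_{i\in B_k}\big\{\gamma_i^2(\rho_i^2-1)\alpha_k-2\gamma_i^3\rho_i^3\big\},\qquad w_2=\sum_{k=1}^qv_ku_k .$$

3. *Projection.* Let $\Pi$ be the Euclidean projection onto the nonempty closed convex set
$$\mathcal C=\Big\{z:\ \max_k|\langle u_k,z-X^0\rangle|\le L^2,\ \ \|\Lambda(z-X^0)\|_\infty\le L^2\ell^{-1/2}\Big\}.$$

With $w=w_1+w_2$, the estimator is
$$f_n^*=J\hat z,\qquad \hat z=\Pi(\Lambda X+tw). \tag{2.2}$$

**Theorem 2.1.** *For every $x\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal S,\ P\in\mathcal E}P\big(I_n(f_n^*)\le r_n+xs_n\big)\ \ge\ \Phi(x).$$

**Theorem 2.2.** *Let the errors be independent $N(0,\sigma^2)$ variables. For every $x\in\mathbb R$,*
$$\limsup_{n\to\infty}\ \sup_{\hat f}\ \inf_{f\in\mathcal S}P\big(I_n(\hat f)\le r_n+xs_n\big)\ \le\ \Phi(x),$$
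*where the supremum is over all estimators.*

For $2\le p\le4$, let $\mathcal E_p\subset\mathcal E$ consist of the laws with $E_{i-1}\varepsilon_i^2=\sigma^2$ and $E_{i-1}|\varepsilon_i|^p\le3\sigma^p$. For $p>2$ these satisfy the error assumption of [13]. Put $p_\beta=2+2/(4\beta+1)$.

**Theorem 2.3.** (i) *If $2\le p<p_\beta$, then for every sequence of linear estimators (1.2) and every $x\in\mathbb R$,*
$$\inf_{f\in\mathcal S,\ P\in\mathcal E_p}P(I_n\le r_n+xs_n)\to0 .$$
(ii) *If $p_\beta\le p\le4$, then for Pinsker's estimator the lower limit of this infimum tends to $1$ as $x\to\infty$.*

These three theorems immediately give the minimax quantiles.

**Corollary 2.4.** *Fix $0<\alpha<1$. Let $\varrho_n$ be the infimum of the numbers $\varrho$ for which some estimator satisfies $P(I_n\le\varrho)\ge1-\alpha$ for all $f\in\mathcal S$ and $P\in\mathcal E$. Then*
$$\varrho_n=r_n+s_n\Phi^{-1}(1-\alpha)+o(s_n).$$
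*The same expansion holds if only independent $N(0,\sigma^2)$ errors are admitted. If all of $\mathcal E$ is admitted but the estimator must be linear, then $(\varrho_n-r_n)/s_n\to\infty$.*

**Remark 2.5.** Pinsker's estimator does not attain the optimal law even for Gaussian errors. Take $f(x)=\sqrt{2Q}(2\pi)^{-\beta}\cos2\pi x$. The Gaussian computation in Lemma 3.9 shows that $(I_n-r_n)/s_n$ then has a centred normal limit with variance $(\mu_4+2\mu_1-2\mu_2)/V>1$. For $\beta=1$ this variance is $16/9$.

**Remark 2.6.** The filter $\Lambda$ and the Gaussian prior used for Theorem 2.2 are Pinsker's [16]. Under Gaussian priors, the splitting of the squared error into asymptotically normal parameter and noise parts appears in Freedman [6]. The correction $w_1$ is a gradient step for an unbiased risk estimate in the sense of Stein [17]. Constraints on local averages of residuals go back to Nemirovski [14]. The new ingredient is $w_2$, together with the identity in Lemma 3.7.

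**Remark 2.7.** The estimator (2.2) uses $\beta$, $Q$ and $\sigma$, but not $x$ or the error law. We claim neither adaptation to these parameters nor a rate of convergence in Theorem 2.1.

**Remark 2.8.** We take the model from [13] but use none of its theorems. In the notation of that paper, conditions D(i) and D(ii) give $u_n\le C(nh)^{-2}$, which is incompatible with its condition D(vi).

## 3. Proofs of main results

By scaling we take $\sigma=1$. For Theorem 2.1 it suffices to consider an arbitrary sequence $f=f_n\in\mathcal S$, $P=P_n\in\mathcal E$, with $n$ large. We write $\tilde O(a)$ for a quantity bounded in absolute value by $CL^Ca$, where $C$ depends only on $\beta$ and $Q$. Note that $n/\ell\asymp N$ and $\ell\asymp N^{2\beta}$.

Let $\mathbf f=(f(i/n))_{i\le n}$, and decompose
$$X=\mathbf f+b+\eta,\qquad \eta_i=X_i-E_{i-1}X_i,\qquad d_i=1-E_{i-1}\eta_i^2 .$$
Then $b_i$ and $d_i$ are predictable. Put
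$$g=(\Lambda-I)\mathbf f,\qquad e=\Lambda X-\mathbf f=g+\Lambda(b+\eta),$$
$$D=\frac1\ell\sum_id_i,\qquad M=\frac1\ell\sum_i(\eta_i^2-E_{i-1}\eta_i^2).$$
A symmetric circulant matrix $A$ has constant diagonal. Hence, for $z\in\mathbb R^n$,
$$\langle\eta,A\eta\rangle+2\langle z,\eta\rangle=\operatorname{tr}A+\frac{\ell\operatorname{tr}A}{n}(M-D)+U_{A,z}(\eta), \tag{3.1}$$
where
$$U_{A,z}(\eta)=2\sum_i\eta_i\Big(z_i+\sum_{l<i}A_{il}\eta_l\Big).$$
In particular, with $U=U_{\Lambda^2,\Lambda g}(\eta)$ and $\tau=\ell\operatorname{tr}\Lambda^2/n\asymp1$,
$$\|g+\Lambda\eta\|^2=\|g\|^2+\operatorname{tr}\Lambda^2+U+\tau M-\tau D. \tag{3.2}$$
The term $U$ will give the normal law. The gain $-\tau D$, together with the projection, will absorb the clipping bias. The correction $w_2$ will absorb $\tau M$, and $w_1$ will handle the functions for which $U$ has the wrong variance.

We use the following special case of Freedman's inequality.

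**Proposition 3.1** ([5]). *Let $(S_i)$ be a martingale starting at $0$. Suppose that its increments are bounded by $a$ and their conditional variances sum to at most $a^2$. Then $P(\max_i|S_i|\ge ya)\le2e^{-y}$ for $y\ge6$.*

Let $\mathcal A$ consist of the vectors $u_k$ and $\Lambda u_k$ and the rows of $\sqrt\ell\Lambda$ and $\sqrt\ell\Lambda^2$.

**Lemma 3.2.** (a) *We have $\operatorname{tr}\Lambda^k=2\mu_kN+O(1)$ for $1\le k\le4$, $\gamma_i\asymp\ell^{-1/2}$, and $\sum_k|(\Lambda u_k)_i|\le CL\ell^{-1/2}$. Every $a\in\mathcal A$ satisfies*
$$\|a\|\le C,\qquad\|a\|_\infty\le C\ell^{-1/2},\qquad\|a\|_1\le CL\ell^{1/2}.$$

(b) *Uniformly in $f\in\mathcal S$ and $z\in\mathbb R^n$, we have $\|f\|_\infty\le C$, $\|g\|_\infty\le CN^{1/2-\beta}$, and*
$$\|g\|^2\le2(\mu_1-\mu_2)N+o(\sqrt N),\qquad \sqrt{nI_n(Jz)}\le\|z-\mathbf f\|+o(1).$$

*Proof.* (a) The traces are Riemann sums of monotone functions. Let $h$ be the cyclic distance between $i$ and $l$. By Abel summation, $n\Lambda_{il}$ and $n(\Lambda^2)_{il}$ are convex combinations of Dirichlet kernels of order less than $N$, evaluated at $2\pi h/n$. So the entries of $\Lambda$ and $\Lambda^2$ are bounded by $C\min(1/\ell,1/h)$, and their absolute row sums are at most $CL$. Together with $0\le\Lambda\le I$, this gives the upper bounds. If $h\le2\ell$, every cosine in $\Lambda_{il}$ is at least $1/2$. Then $\Lambda_{il}\ge c/\ell$, and so $\gamma_i\ge c\ell^{-1/2}$.

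(b) The first two bounds follow from the Cauchy–Schwarz inequality, since $\|g\|_\infty\le\sum_j\min(1,|j/N|^\beta)|\theta_j|$. Let $f^\circ$ be the Fourier sum of $f$ over $|j|<n/2$, and let $\mathbf f^\circ$ be its vector of values. The Cauchy–Schwarz inequality within each residue class modulo $n$ gives
$$\|\mathbf f-\mathbf f^\circ\|^2+n\|f-f^\circ\|_{L^2}^2\le Cn^{1-2\beta}=o(1).$$
By (2.1), $\|(I-\Lambda)\mathbf f^\circ\|^2\le nQ(2\pi N)^{-2\beta}=2(\mu_1-\mu_2)N$. Finally, $J\mathbf f^\circ=f^\circ$ and $n\|Jz\|_{L^2}^2\le\|z\|^2$. ∎

**Lemma 3.3.** *For any clipping level $T\ge2\|f\|_\infty$, we have $|\eta_i|\le2T$ and $T|b_i|\le d_i\le1$.*

*Proof.* Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'=X_i-f(i/n)$ and $\varepsilon_i''=Y_i-X_i$. If $\varepsilon_i''\ne0$, then $\varepsilon_i'$ has the same sign and $|\varepsilon_i'|\ge T/2$. Hence $\varepsilon_i^2\ge\varepsilon_i'^2+T|\varepsilon_i''|$. Since $b_i=-E_{i-1}\varepsilon_i''$,
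$$d_i\ge E_{i-1}(\varepsilon_i^2-\varepsilon_i'^2)\ge T|b_i| .$$
The other bounds are immediate. ∎

For $T=\sqrt\ell L^3$, Lemma 3.3 and the orthogonality of martingale differences give
$$\|b\|_1\le\sqrt\ell\,D/L^3,\qquad\|b\|^2\le D/L^6, \tag{3.3}$$
$$EU_{A,z}(\eta)^2\le4\|z\|^2+2\operatorname{tr}A^2,\qquad EM^2\le4nT^2/\ell^2\le CNL^6. \tag{3.4}$$

**Lemma 3.4.** *There is an event $\mathcal G$, with probability tending to one, on which:*

1. *$\mathbf f\in\mathcal C$;*
2. *for all $a\in\mathcal A$ and all $i$, both $\langle a,b\rangle$ and $\sum_{l\le i}a_l\eta_l$ are $\tilde O(1)$;*
3. *$\ell^{-r/2}\sum_{i\in B}|\eta_i|^r=\tilde O(1)$ for $r=2,3,4$ and every interval $B$ of at most $2\ell$ indices;*
4. *$U$ and $M$ are $\tilde O(\sqrt N)$.*

*Proof.* Apply Lemma 3.3 at level $\sqrt\ell$. For $a\in\mathcal A$, the predictable part of $\langle a,X^0-\mathbf f\rangle$ is at most $\|a\|_1\ell^{-1/2}\le CL$. The martingale part has increments and total conditional variance at most $C$. Proposition 3.1 with $y=L^{3/2}$ and a union bound give 1.

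The same argument at level $T$ gives 2. For 3 with $r=2$, apply Proposition 3.1 to $\ell^{-1}\sum_{i\in B}(\eta_i^2-E_{i-1}\eta_i^2)$. The cases $r=3,4$ follow because $|\eta_i|\le2\sqrt\ell L^3$. Item 4 follows from (3.4). ∎

Below we shrink $\mathcal G$ finitely many times, each time removing an event of probability $o(1)$. Put $\zeta_k=\langle u_k,e\rangle$ and $\bar g_k=\langle u_k,g\rangle$. Since $\rho=b+\eta-e$, on $\mathcal G$ we have
$$\|e-g\|_\infty+\|\Lambda(e-g)\|_\infty=\tilde O(\ell^{-1/2}),\qquad\|\rho-\eta\|_\infty=\tilde O(N^{1/2-\beta}), \tag{3.5}$$
$$\zeta_k=\bar g_k+\tilde O(1),\qquad\alpha_k=\bar g_k+\tilde O(1),\qquad v_k=\tilde O(1+|\bar g_k|). \tag{3.6}$$
The $u_k$ are orthonormal, so $\sum_k\bar g_k^2\le CN$. It follows that
$$\|e\|+\|\Lambda\rho\|+\|w\|=\tilde O(\sqrt N). \tag{3.7}$$

Let $\delta=\Lambda X-\Pi(\Lambda X)$. On $\mathcal G$, the vector $e-\delta$ is the difference of two points of $\mathcal C$. Therefore
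$$|\langle u_k,e-\delta\rangle|\le2L^2,\qquad\|\Lambda(e-\delta)\|_\infty\le2L^2\ell^{-1/2}. \tag{3.8}$$

**Lemma 3.5.** *On $\mathcal G$,*
$$\|\hat z-\mathbf f\|^2\le2\mu_1N+U+\tau M+2t\langle w,e\rangle-c(D+\|\delta\|^2)+o(\sqrt N).$$

*Proof.* The distance from $\Lambda X+tw$ to $\mathcal C$ is at least $\|\delta\|-t\|w\|$, and $\mathbf f\in\mathcal C$. The projection inequality gives
$$\|\hat z-\mathbf f\|^2\le\|e\|^2+2t\langle w,e\rangle+2t^2\|w\|^2-\tfrac12\|\delta\|^2 .$$
Here $t\|w\|=\tilde O(1)$ by (3.7). Next, $\|e\|^2\le\|g+\Lambda\eta\|^2+2\langle b,\Lambda e\rangle$. By (3.3) and (3.8),
$$2\langle b,\Lambda e\rangle\le2\|b\|\|\delta\|+4L^2\ell^{-1/2}\|b\|_1\le(D+\|\delta\|^2)/L^3+4D/L .$$
Now insert (3.2) and use Lemma 3.2. ∎

Define
$$\Omega=\{D+\|\delta\|^2\le N^{3/5}\},\qquad\Gamma=\|\Lambda g\|^2-\operatorname{tr}(\Lambda^3-\Lambda^4),\qquad K=\sum_{i\le q\ell}\gamma_i^4\eta_i^4 .$$
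The number $\Gamma$ is nonrandom. On $\Omega$ we have $\|b\|\le N^{3/10}$, by (3.3).

**Lemma 3.6.** *On $\mathcal G\cap\Omega$, $\ \langle w_1,e\rangle\le-|\Gamma|+\tilde O(N^{4/5})$.*

*Proof.* We have $\rho=-g+(I-\Lambda)(\eta+b)$ and $e=g+\Lambda(\eta+b)$. By (3.7), deleting $b$ changes $\|\Lambda\rho\|^2$ and $\langle\Lambda^2\rho,e\rangle$ by $\tilde O(N^{4/5})$. Apply (3.1) to the resulting expressions, with $A=\Lambda^2(I-\Lambda)^2$ and $A=\Lambda^3(I-\Lambda)$ respectively. In both cases $z$ is nonrandom and $\|z\|\le C\sqrt N$. By (3.4), after shrinking $\mathcal G$,
$$G=\Gamma+\tilde O(N^{4/5}),\qquad\langle\Lambda^2\rho,e\rangle=-\Gamma+\tilde O(N^{4/5}).$$
Multiply the second relation by $\operatorname{sign}(G)$. ∎

The next lemma is the central step.

**Lemma 3.7.** *Let $\kappa=\min(1/5,\beta-1/2)$. On $\mathcal G\cap\Omega$, $\ \langle w_2,e\rangle=-K+\tilde O(N^{1-\kappa})$.*

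*Proof.* Put
$$S_k=\sum_{i\in B_k}\gamma_i^2(\eta_i^2-1),\qquad R_k=\sum_{i\in B_k}\gamma_i^3\eta_i^3,\qquad K_k=\sum_{i\in B_k}\gamma_i^4\eta_i^4 .$$
On $\mathcal G$ these sums and all their partial sums are $\tilde O(1)$. We must bound $\sum_k(v_k\zeta_k+K_k)$.

*Step 1: blocks with large bias.* Call $k$ regular if $|\bar g_k|\le N^{1/10}$. This property is nonrandom. If $k$ is not regular, (3.6) and (3.8) give $|\bar g_k|\le2|\langle u_k,\delta\rangle|$ and $v_k\zeta_k+K_k=\tilde O(\bar g_k^2)$. By Bessel's inequality, these blocks contribute $\tilde O(\|\delta\|^2)=\tilde O(N^{3/5})$ in total.

*Step 2: replacing the residuals.* Let
$$\zeta_k^\circ=\bar g_k+\langle\Lambda u_k,\eta\rangle,\qquad\alpha_k^\circ=\bar g_k+\langle\Lambda u_k-u_k,\eta\rangle .$$
By Bessel's inequality, $(\zeta_k-\zeta_k^\circ)_k$ and $(\alpha_k-\alpha_k^\circ)_k$ have Euclidean norm at most $\|b\|$. By (3.5) and Lemma 3.4(3), replacing $\eta_i$ by $\rho_i$ changes $S_k$ and $R_k$ by $\tilde O(N^{1/2-\beta})$. Also $\sum_k(1+\alpha_k^2+\zeta_k^2)=\tilde O(N)$. The Cauchy–Schwarz inequality therefore gives
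$$\sum_k\big|v_k\zeta_k-(S_k\alpha_k^\circ-2R_k)\zeta_k^\circ\big|=\tilde O(N^{3/2-\beta}+N^{4/5}).$$
It remains to bound
$$\Psi=\sum_{k\text{ regular}}F_k,\qquad F_k=S_k\alpha_k^\circ\zeta_k^\circ-2R_k\zeta_k^\circ+K_k .$$

*Step 3: the martingale identity.* Fix $k$. Let $F_k(i)$ be obtained from $F_k$ by stopping each of the five sums $S_k,R_k,K_k,\alpha_k^\circ,\zeta_k^\circ$ at index $i$. Write $S,R,\alpha,\zeta$ for the values stopped at $i-1$. Before the block $B_k$ we have $F_k(i)=0$.

Let $i\in B_k$. Since $u_k$ is supported on the next block, $\alpha=\zeta$, and both receive the increment $y=\gamma_i\eta_i$. Hence
$$\begin{aligned}
F_k(i)-F_k(i-1)&=(S+y^2-\gamma_i^2)(\zeta+y)^2-S\zeta^2-2(R+y^3)(\zeta+y)+2R\zeta+y^4\\
&=2(S\zeta-R-\gamma_i^2\zeta)\gamma_i\eta_i+(\zeta^2+S-\gamma_i^2)\gamma_i^2(\eta_i^2-1)+\gamma_i^2S-\gamma_i^4 .
\end{aligned}$$
The third and fourth powers of $\eta_i$ have cancelled.

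Let $i>k\ell$, and put $\gamma=(\Lambda u_k)_i$ and $\gamma'=(\Lambda u_k-u_k)_i$. Then
$$F_k(i)-F_k(i-1)=(S\alpha\gamma+S\zeta\gamma'-2R\gamma)\eta_i+S\gamma\gamma'(\eta_i^2-1)+\gamma\gamma'S .$$

Consider the terms $\gamma_i^2S$ and $\gamma\gamma'S$ in these two formulas. Their coefficients are nonrandom, with absolute sum over $i$ at most $C$. Interchanging the order of summation turns their total into a linear combination of the $\eta_l^2-1$, $l\in B_k$, with nonrandom coefficients $O(1/\ell)$. Also $\sum_i\gamma_i^4\le Cn/\ell^2=O(1)$. Summing over regular $k$, we obtain
$$\Psi=\sum_iA_i\eta_i+\sum_iA_i'(\eta_i^2-1)+O(1),$$
where $A_i$ and $A_i'$ are predictable.

*Step 4: the size of $\Psi$.* On $\mathcal G$, all stopped values of $\alpha$ and $\zeta$ for regular $k$ are at most $2N^{1/10}$ in absolute value. By Lemma 3.2(a), on $\mathcal G$,
$$A_i=\tilde O(N^{1/10}\ell^{-1/2}),\qquad A_i'=\tilde O(N^{1/5}\ell^{-1}).$$
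Truncate $A_i$ and $A_i'$ at these nonrandom bounds. This preserves predictability and changes nothing on $\mathcal G$. The martingales
$$\sum_iA_i\eta_i\qquad\text{and}\qquad\sum_iA_i'(\eta_i^2-E_{i-1}\eta_i^2)$$
then have variances $\tilde O(N^{7/5})$, because $E_{i-1}\eta_i^4\le4T^2$. After shrinking $\mathcal G$, both are $\tilde O(N^{7/10})$. The remaining term is $-\sum_iA_i'd_i=\tilde O(N^{1/5}D)$, which is $\tilde O(N^{4/5})$ on $\Omega$. ∎

**Lemma 3.8.** *On $\mathcal G$, $\ \tau M\le tK+o(\sqrt N)$.*

*Proof.* For $y\ge0$ we have $e^{y-y^2/2}\le1+y$. Hence, for $a>0$,
$$E\exp\sum_{i\le q\ell}\Big(a\eta_i^2-aE_{i-1}\eta_i^2-\tfrac12a^2\eta_i^4\Big)\le1 .$$
So, with probability at least $1-e^{-\sqrt L}$,
$$\sum_{i\le q\ell}(\eta_i^2-E_{i-1}\eta_i^2)\le\frac a2\sum_{i\le q\ell}\eta_i^4+\frac{\sqrt L}{a}.$$
Take $a=ct/\ell$ with $c$ small, multiply by $\tau/\ell$, and use $\gamma_i\asymp\ell^{-1/2}$. The right side becomes at most $tK+C\sqrt{N/L}$. There are fewer than $2\ell$ remaining indices, and they contribute $\tilde O(1)$ to $M$. ∎

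**Lemma 3.9.** *For every $x\in\mathbb R$,*
$$\limsup_{n\to\infty}P\big(\mathcal G\cap\Omega\cap\{U-2t|\Gamma|>2x\sqrt{VN}\}\big)\le1-\Phi(x).$$

*Proof.* We may argue along subsequences. If $|\Gamma|\ge N/\sqrt L$, then $t|\Gamma|\ge\sqrt{NL}$, while $EU^2\le CN$. The probability then tends to zero. So assume that $\Gamma=o(N)$ and that $\mathcal G\cap\Omega$ is nonempty.

Let $z$ be obtained from $\Lambda g$ by replacing with zero each entry of modulus greater than $N^{1/10}\ell^{-1/2}$. On $\mathcal G$, by (3.5) and (3.8), each such entry satisfies $|(\Lambda g)_i|\le2|(\Lambda\delta)_i|$. Evaluating at a point of $\mathcal G\cap\Omega$ gives the nonrandom bound $\|\Lambda g-z\|^2\le4N^{3/5}$. Hence $U=U_{\Lambda^2,z}(\eta)+o_P(\sqrt N)$, and
$$2\operatorname{tr}\Lambda^4+4\|z\|^2=4\operatorname{tr}\Lambda^3-2\operatorname{tr}\Lambda^4+o(N)=4VN+o(N). \tag{3.9}$$

Let $\tilde\eta_i=\eta_i$ as long as $\sum_{l\le i}d_l\le\ell N^{3/5}$. Afterwards let $\tilde\eta_i$ be independent random signs. The switch is predictable, and $\tilde\eta=\eta$ on $\Omega$. The conditional variances of the $\tilde\eta_i$ are $1-\tilde d_i$, where $\tilde d_i\ge0$ and $\sum_i\tilde d_i\le\ell N^{3/5}$.

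We now use Lindeberg's replacement method. Let $\xi$ be an independent standard normal vector, and replace $\tilde\eta_i$ by $\xi_i$ for $i=n,\dots,1$. The form $U_{\Lambda^2,z}$ is affine in its $i$th variable. At step $i$ the slope is
$$H_i=2z_i+2\sum_{l<i}(\Lambda^2)_{il}\tilde\eta_l+2\sum_{l>i}(\Lambda^2)_{il}\xi_l .$$
Proposition 3.1 and Gaussian tail bounds give $E\max_i|H_i|^3\le CN^{3/10}\ell^{-3/2}$. The conditional third absolute moment of $\tilde\eta_i$ is at most $2T$. For a function $\phi$ with three bounded derivatives, Taylor's formula therefore gives
$$\Big|E\phi\Big(\frac{U_{\Lambda^2,z}(\tilde\eta)}{\sqrt N}\Big)-E\phi\Big(\frac{U_{\Lambda^2,z}(\xi)}{\sqrt N}\Big)\Big|\le C_\phi\sum_iE\Big(\frac{\tilde d_iH_i^2}{N}+\frac{T|H_i|^3}{N^{3/2}}\Big)\le C_\phi L^3N^{-1/5}.$$

Finally, $U_{\Lambda^2,z}(\xi)=\langle\xi,A\xi\rangle+2\langle z,\xi\rangle$, where $A=\Lambda^2-n^{-1}(\operatorname{tr}\Lambda^2)I$. The eigenvalues of $A$ lie in $[-1,1]$ and sum to zero, and $\operatorname{tr}A^2=\operatorname{tr}\Lambda^4+o(N)$. Diagonalizing $A$ shows that, for fixed $s$,
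$$\log E\exp\big(\mathrm isU_{\Lambda^2,z}(\xi)/\sqrt N\big)=-\frac{s^2}{2N}\big(2\operatorname{tr}A^2+4\|z\|^2\big)\big(1+O(N^{-1/2})\big).$$
By (3.9), $U_{\Lambda^2,z}(\tilde\eta)/(2\sqrt{VN})$ converges in law to $N(0,1)$. The lemma follows. ∎

**Proof of Theorem 2.1.** On $\mathcal G$, the terms $U$, $M$ and $t\langle w,e\rangle$ are $\tilde O(\sqrt N)$. So on $\mathcal G\setminus\Omega$, Lemma 3.5 gives
$$\|\hat z-\mathbf f\|^2\le2\mu_1N-cN^{3/5}.$$
On $\mathcal G\cap\Omega$, combine Lemmas 3.5–3.8. Since $t\,\tilde O(N^{1-\kappa})=o(\sqrt N)$,
$$\|\hat z-\mathbf f\|^2\le2\mu_1N+U-2t|\Gamma|-tK+o(\sqrt N).$$
We have $K\ge0$, $nr_n=2\mu_1N$ and $ns_n=2\sqrt{VN}$. By Lemma 3.2(b), for every $x'<x$,
$$P\big(I_n(f_n^*)>r_n+xs_n\big)\le P\big(\mathcal G\cap\Omega\cap\{U-2t|\Gamma|>2x'\sqrt{VN}\}\big)+o(1).$$
Apply Lemma 3.9 and let $x'\uparrow x$. ∎

**Proof of Theorem 2.2.** The index $j$ runs over $0<|j|<N$. Let $\varphi_j(x)=\sqrt2\cos2\pi jx$ for $j>0$ and $\varphi_j(x)=\sqrt2\sin2\pi jx$ for $j<0$. Take the random function $f=n^{-1/2}\sum_j\vartheta_j\varphi_j$. Here the $\vartheta_j$ are $N(0,\lambda_j/(1-\lambda_j))$, independent of each other and of the errors. By (2.1), $f\in\mathcal S$ exactly when
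$$B:=\sum_j(1-\lambda_j)^2\vartheta_j^2\le2(\mu_1-\mu_2)N .$$

Put $y_j=n^{-1/2}\sum_iY_i\varphi_j(i/n)=\vartheta_j+\xi_j$, so that the $\xi_j$ are independent standard normal variables. The variables $Z_j=\vartheta_j-\lambda_jy_j$ are independent $N(0,\lambda_j)$. They are uncorrelated with $Y$, and hence independent of it.

For any estimator let $h_j=\sqrt n\int\hat f\varphi_j-\lambda_jy_j$. Put $\chi=\langle h,Z\rangle/\|h\|$, with $\chi=0$ if $h=0$. Since $h$ is a function of $Y$, we have $E\chi^2\le1$. By Bessel's inequality,
$$nI_n\ge\|h-Z\|^2=\|Z\|^2-\chi^2+(\|h\|-\chi)^2. \tag{3.10}$$
Now $\|Z\|^2=B+B'$, where
$$B'=\sum_j\big(\lambda_j^2\xi_j^2-2\lambda_j(1-\lambda_j)\vartheta_j\xi_j\big).$$
The variables $B$ and $B'$ are uncorrelated, and
$$EB=2(\mu_1-\mu_2)N+O(1),\qquad \operatorname{Var}B\sim cN,$$
$$EB'=2\mu_2N+O(1),\qquad\operatorname{Var}B'=4VN+O(1).$$
Their summands have uniformly bounded moments. By Lyapunov's theorem, $B$ and $B'$ are asymptotically normal and asymptotically independent.

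Fix $\epsilon>0$ and let $F=\{0\le2(\mu_1-\mu_2)N-B\le\epsilon\sqrt N\}$. Its probability has a positive limit, and $f\in\mathcal S$ on $F$. By (3.10), uniformly over estimators,
$$\inf_{f\in\mathcal S}P(I_n\le r_n+xs_n)\le P(I_n\le r_n+xs_n\mid F)\le\Phi\Big(x+\frac{\epsilon}{2\sqrt V}\Big)+o(1).$$
Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.3.** (i) Suppose that the infimum is at least $c_0>0$ along a subsequence. Use the prior and notation of the preceding proof. Since $P(f\in\mathcal S)\to1/2$, for every error law in $\mathcal E_p$ taken independent of the prior, we have for large $n$
$$P(I_n\le r_n+xs_n)\ge c_0/3. \tag{3.11}$$

First take Gaussian errors, which belong to $\mathcal E_p$. By (3.10) and (3.11), $P(\|h\|^2\le C\sqrt N)\ge c_0/4$ for some $C$. The estimator is linear, so $h$ is a centred Gaussian vector. For $y>0$,
$$P(\|h\|^2\le y)\le e^{1/2}Ee^{-\|h\|^2/(2y)}\le e^{1/2}\big(1+E\|h\|^2/y\big)^{-1/2}.$$
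Therefore $E\langle h,Z\rangle^2\le E\|h\|^2\le C\sqrt N$.

Let $a_i$ and $z_i$ be the nonrandom vector coefficients of $\varepsilon_i$ in $h$ and $Z$. Then $\sum_i\|a_i\|^2\le C\sqrt N$ and $\|z_i\|^2=n^{-1}\sum_j\lambda_j^2$. Write
$$\begin{aligned}\langle h,Z\rangle&=\sum_i\langle a_i,z_i\rangle(\varepsilon_i^2-1)+\Xi_1,\\ \|Z\|^2&=2\mu_1N+\frac{\sum_j\lambda_j^2}{n}\sum_i(\varepsilon_i^2-1)+\Xi_2 .\end{aligned} \tag{3.12}$$
Given $\vartheta$, both $\Xi_1$ and $\Xi_2$ are linear combinations of $1$, $\varepsilon_i$ and $\varepsilon_i\varepsilon_l$ with $l<i$. This system is orthonormal under every law in $\mathcal E_p$. In the Gaussian case it is also orthogonal to the variables $\varepsilon_i^2-1$. Hence, for every law in $\mathcal E_p$,
$$E\Xi_1^2\le C\sqrt N,\qquad E\Xi_2^2\le CN,$$
with $C$ independent of the law.

We now choose the errors. Fix $m>0$, and put $\nu=m/n$ and $\omega_i=mnN^{-1/2}(1-\nu)^{-i}$. Until a first jump has occurred, let
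$$\varepsilon_i^2=\begin{cases}1+\omega_{i-1}&\text{with conditional probability }\nu\ \text{(a jump)},\\ 1-(\omega_i-\omega_{i-1})&\text{otherwise}.\end{cases}$$
After the jump let $\varepsilon_i^2=1$. Give the errors independent symmetric signs. The definition is valid for large $n$ because $\omega_i-\omega_{i-1}=O(N^{-1/2})$.

Since $(1-\nu)(\omega_i-\omega_{i-1})=\nu\omega_{i-1}$, the conditional variance is $1$. Moreover,
$$E_{i-1}|\varepsilon_i|^p\le1+O(n^{p/2-1}N^{-p/4})=1+o(1),$$
because $p<p_\beta$. So the law belongs to $\mathcal E_p$.

We have $E|\varepsilon_i^2-1|=O(N^{-1/2})$ and $\sum_i|\langle a_i,z_i\rangle|=O(N^{3/4})$. Thus $\langle h,Z\rangle=O_P(N^{1/4})$. A jump occurs with probability tending to $1-e^{-m}$, and in that case $\sum_i(\varepsilon_i^2-1)=\omega_0$. Since $nI_n\ge\|Z\|^2-2\langle h,Z\rangle$, (3.12) gives, on the event of a jump,
$$nI_n\ge2\mu_1N+2m\mu_2\sqrt N+\Xi_2+o_P(\sqrt N).$$
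For large $m$, Chebyshev's inequality bounds the upper limit of the probability in (3.11) by $e^{-m}+C/m^2$. This contradicts (3.11).

(ii) Formula (3.2), applied to the unclipped errors, gives
$$\|\Lambda Y-\mathbf f\|^2\le2\mu_1N+U_{\Lambda^2,\Lambda g}(\varepsilon)+\frac{\operatorname{tr}\Lambda^2}{n}\sum_i(\varepsilon_i^2-1)+o(\sqrt N).$$
The second term has second moment at most $CN$. The von Bahr–Esseen inequality [2] states that $E|\sum_i\xi_i|^r\le2\sum_iE|\xi_i|^r$ for martingale differences $\xi_i$ and $1\le r\le2$. So the third term has $L^{p/2}$ norm at most $CNn^{2/p-1}$, which is $O(\sqrt N)$ when $p\ge p_\beta$. Markov's inequality and Lemma 3.2(b) complete the proof. ∎
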